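# Quantum secure direct communication with private dense coding using a preshared state with zero distillable key

Claude

*Autonomous unpublished manuscript*

## Abstract

In private dense coding, Alice encodes a message on her part of a preshared state and sends that part to Bob. The message must stay secret if Eve intercepts it. We show that this task can be performed with a state from which no secret key can be distilled. We construct a finite-dimensional state with positive partial transpose, purified by Eve, whose private capacity under Pauli encodings is positive. From any number of copies, local operations and unlimited two-way public discussion cannot produce even one secret bit. Consequently, two-step quantum secure direct communication can work when the state is distributed through a channel with zero secret-key agreement capacity. The dimension of this example is very large, and we do not estimate its rate per qubit. We also give Bell diagonal states on $7k$ qubit pairs that carry $k$ perfectly secret bits, while their distillable key is exponentially small in $k$.

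## I. Introduction

Dense coding [1] hides a message as well as carrying it, because the transmitted half of a Bell pair does not depend on the message. The two-step protocol for quantum secure direct communication (QSDC) rests on this fact [2]. Wu, Long, and Hayashi [3] extended it to an arbitrary preshared state under the name of private dense coding (PDC). For a purifying Eve, a noiseless return channel, and irreducible encodings, they obtained the rate $2H(A|E)$. This is twice the key rate of Devetak and Winter [4], and they proved it optimal for maximally correlated states.

This comparison raises a basic question about QSDC. Does it merely use secret correlations more efficiently than key distillation followed by a one-time pad, or can it work where no key exists? A classical ciphertext cannot do so, since sending a random message would itself be key agreement by public discussion. We show that a quantum ciphertext can, even when Eve holds the whole purification.

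Several earlier studies bear on this question. Brandão and Oppenheim [5, 6], extending Ref. [7], showed that the optimal rate with arbitrary encodings is $2D_{ss}$. Here $D_{ss}$ is the distillable entanglement assisted by symmetric side channels [8]. The superactivation of Smith and Yard [9] obtains a positive $D_{ss}$ from a key that is already present. Nonadditivity of privacy was found in Refs. [10, 11], and superactivation of the private capacity in Refs. [12, 13]. Those results concern capacities without backward communication.

To exclude two-way discussion, we need an entangled state with zero distillable key. Such states were discovered only recently [14–17], as were classical sources with bound information [18]. These works do not show that a zero-key state can encrypt a message. The difficulty is that Eve must be well informed about every bit on which Alice and Bob can agree, yet poorly informed about the message after receiving the ciphertext.

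We first prove the absence of key against a fictitious eavesdropper. Her outcomes leave Alice and Bob with operators that have positive partial transpose (PPT) but need not be positive, so the actual Eve cannot reproduce them. We then show that the actual Eve can estimate every scalar function of these outcomes well enough. This step uses the entanglement of the antisymmetric subspace [19]. It does not extend to the operator-valued functions that appear in Bob's decoder.

The use of an auxiliary eavesdropper goes back to Gohari and Anantharam [20]. Our Lemma 1 adapts Faisal's certificate [15] and the geometric-mean argument that Ref. [16] credits to Gao. Its new feature is a classical eavesdropper, which permits partial transposition.

Section II gives the model and the results. Section III treats the Bell diagonal example. Section IV introduces fictitious eavesdroppers, and Section V constructs the main example. Sections VI and VII prove that its key vanishes and that its private capacity is positive. Section VIII concludes, and the appendices prove three lemmas.

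## II. Private dense coding model

### A. General model description

All Hilbert spaces are finite dimensional, logarithms have base 2, and $h_2$ is the binary entropy. Alice, Bob, and Eve share $n$ copies of a known pure state $\tau_{ABE}$, where $A$ consists of qubits. Alice applies a Pauli operator, drawn from a distribution that depends on her message, and sends $A^n$ through a noiseless channel. Bob must decode from $A^nB^n$. The state on $A^nE^n$ must be asymptotically independent of the message.

The optimal rate is the private capacity $C(\tau)$. It equals the capacity of the associated wire-tap channel [3, Theorem 4]. Hence the wire-tap coding theorem [21] gives
$$C(\tau)\ge I(T;AB)-I(T;AE)\tag{1}$$
whenever the Pauli operator is drawn conditionally on a random variable $T$.

The distillable key $K(\tau)$ is the optimal rate of secret key obtainable from $\tau$ by local operations and two-way classical communication (LOCC). Eve keeps $E^n$ and hears all messages.

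### B. Main results

Let $\rho\ge0$ act on $AB$ and have purification $\psi$. For positive semidefinite $a_0,a_1$ on $A^n$ and $b_0,b_1$ on $B^n$, put $p_{uv}=\operatorname{Tr}(a_u\otimes b_v)\rho^{\otimes n}$. We say that $\rho$ has the *guessing property* if, for all $n$ and all such operators, some measurement $\{M_0,M_1\}$ on $E^n$ satisfies
$$\langle\psi^{\otimes n}|a_0\otimes b_0\otimes M_1+a_1\otimes b_1\otimes M_0|\psi^{\otimes n}\rangle\le2\sqrt{p_{01}p_{10}}.\tag{2}$$
This property is preserved by tensor powers and by $\psi\mapsto(X_A\otimes Y_B)\psi$ for any linear maps $X_A,Y_B$.

Suppose that an LOCC protocol outputs bits $K_A,K_B$. For each transcript, the outputs correspond to effects $a_u\otimes b_v$. Summing (2) over transcripts gives Eve a guess $K_E$ with
$$\Pr[K_E\ne K_A=K_B]\le\Pr[K_A\ne K_B].\tag{3}$$
Thus the output has trace distance at least $1/4$ from a secret bit.

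**Theorem 1.** For every $R>0$, there is a pure state $\tau_{ABE}$ such that $\tau_{AB}$ is PPT and has the guessing property, and
$$K(\tau)=0,\qquad C(\tau)\ge R.$$

**Corollary 1.** This state satisfies $D_{ss}(\tau)\ge R/2$. It can be distributed by sending half of a pure state through a channel from Bob to Alice whose secret-key agreement capacity is zero, even under adaptive protocols with two-way public discussion.

*Proof.* The first claim follows from $C\le2D_{ss}$ [5, 6]. For the second, restrict $B$ to the support of $\tau_B$ and take the channel with Choi matrix $\tau_B^{-1/2}\tau_{AB}\tau_B^{-1/2}$. Using this channel amounts to contracting its input with the $B$ part of the purified Choi matrix, which is a linear map on Bob's side. For a fixed transcript, an adaptive protocol therefore again defines effects $a_u\otimes b_v$ on $\tau^{\otimes n}$. Hence (3) applies. ∎

A much simpler example exists if a small key is tolerated.

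**Theorem 2.** Let $k\ge18$ and $\eta_k=3(27/32)^k$. There is a Bell diagonal state on $7k$ qubit pairs, purified by Eve, one copy of which carries $k$ bits by PDC with zero error and perfect secrecy, while
$$K(\tau)\le h_2(3\eta_k)+42k\eta_k.$$

## III. Application to Weyl-Heisenberg representation

We prove Theorem 2 first, since it displays the mechanism of the encoding. A private state hides the phase errors of Bell pairs in a shield [22]. We hide the bit errors and the phase errors in two separate shields. Related uses of partial transposition to bound key rates appear in Refs. [23, 24].

For a random binary $3k\times k$ matrix $G$, the mean of $\sum_{u\neq0}2^{-|Gu|}$ is at most $(27/32)^k$. Fix $G$ attaining this bound. Divide the pairs into blocks $0,1,2$ of sizes $k,3k,3k$. Let $\mathbb F_i^c$ swap Alice's and Bob's qubits in the pairs of block $i$ selected by the string $c$. Define
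$$\tau_{AB}=4^{-7k}\sum_{u,v\in\{0,1\}^k}(\mathbf Z^u\otimes\mathbf Z^u)(\mathbf X^v\otimes\mathbf X^v)\otimes\mathbb F_1^{Gu}\otimes\mathbb F_2^{Gv}.$$
The summands form a group of Bell diagonal involutions. Hence $\tau_{AB}$ is the normalized projection onto their common fixed space.

To send $v$, Alice applies $\mathbf X^v$ to block 0 and a random Pauli operator to block 2. Bob finds $v$ by measuring the operators $(\mathbf Z^u\otimes\mathbf Z^u)\otimes\mathbb F_1^{Gu}$. On the purification, Alice's $\mathbf X^v$ acts as Bob's $\mathbf X^v$ times $\mathbb F_2^{Gv}$. This unitary involves only $B$ and the randomized block, so Eve's state is independent of $v$.

Let $\Gamma$ denote transposition on $B$. A qubit swap satisfies $\|\mathbb F^\Gamma\|_1=2$. Thus $\tau_{AB}^\Gamma=\rho_{\rm mix}+\Delta$, where $\rho_{\rm mix}$ is maximally mixed and $\|\Delta\|_1\le\eta_k$. Expand the $n$th tensor power. The terms with more than $3\eta_kn$ factors $\Delta$ have total trace norm at most $\sum_{s>3\eta_kn}(e/3)^s=o(1)$. The other terms sum to at most $2^{nr}\rho_{\rm mix}^{\otimes n}$, where $r=h_2(3\eta_k)+42k\eta_k$.

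Consider LOCC protocols with key size $M$ and vanishing error. Let $q$ be the law of the keys and the transcript $c$ on the input $\rho_{\rm mix}^{\otimes n}$. Partial transposes of product effects still form a measurement. Hence the ideal law $p(c)/M$ is dominated by $2^{nr}q$ up to mass $o(1)$, and
$$1-o(1)\le\sum_{x,c}\sqrt{2^{nr}q(x,x,c)\,p(c)/M}\le\sqrt{2^{nr}/M}.$$
The last step uses the independence of the keys given $c$ under $q$. This proves Theorem 2. ∎

## IV. Comparison of eavesdroppers

Write $X\succeq Y$ when $(X-Y)^\Gamma\ge0$. Operators $X\succeq0$ are closed under tensor products and are nonnegative on product effects.

A *source* is a bounded measurable family $\rho_w\succeq0$ on a finite measure space. The label $w$ is the outcome of a fictitious eavesdropper, and $\rho=\int\rho_w$ is the *mean*. Neither $\rho_w$ nor $\rho$ is required to be positive. Define $p_{uv}$ from $\rho$ as before, and put
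$$P_u(w^n)=\operatorname{Tr}(a_u\otimes b_u)(\rho_{w_1}\otimes\cdots\otimes\rho_{w_n}).$$
We consider two conditions, each required for all $n$ and all $a_u,b_v\ge0$.

**(H)** $\int\sqrt{P_0P_1}\le\sqrt{p_{01}p_{10}}$.

**(K)** Some real $f\in L^2$ satisfies $\int[f^2P_0+(1-f)^2P_1]\le\frac12\sqrt{p_{01}p_{10}}$.

Condition (H) implies (K), by the choice $f=P_1/(P_0+P_1)$. Moreover, (H) survives the following operations:

- partial transposition, when the result is again a source;
- local completely positive (CP) maps controlled by a random variable that is added to the label;
- refinement, in which each $\rho_w$ is written as an average of operators $\succeq0$ with finer labels.

For the first, replace $b_v$ by $b_v^T$. For the second, pull back the effects for each value of the controls and average by the Cauchy–Schwarz inequality. The third follows from concavity of $\sqrt{P_0P_1}$.

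**Lemma 1.** For all sufficiently large $d$, there is a source $\{s_\zeta\}$ on $\mathbb C^d\otimes\mathbb C^d$, over a probability space, that satisfies (H), $s_\zeta\succeq I/2$, and
$$\langle\Phi|\mathbb E s_\zeta|\Phi\rangle<0,\qquad|\Phi\rangle=\textstyle\sum_i|ii\rangle.$$

The proof is in Appendix A. This source will allow us to subtract noise without creating key.

**Lemma 2.** Let the sources $\{\rho_w\}$ and $\{\rho'_{w'}\}$ have the same mean. Suppose that a bounded linear map $\ell$ between their real $L^2$ spaces satisfies $\ell1=1$ and
$$\int(\ell f)^2\rho'_{w'}\preceq\int f^2\rho_w\tag{4}$$
for all $f$. If the first source satisfies (K), so does the second.

*Proof.* Apply (4) at one copy, with the labels of the other copies fixed. Tensoring with their operators preserves $\preceq$. Replacing the copies one at a time proves (4) for $\ell^{\otimes n}$. Apply this to $f$ and $1-f$. ∎

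## V. Construction of preshared state

### A. Core system

Fix $d\ge14$ so large that Lemma 1 and Lemma 4(iii) below hold. Put
$$D=2d,\qquad\lambda=100D,\qquad\delta=\lambda^{-2}.$$
Let $\omega=\operatorname{diag}(1-\delta,\delta)$ and $\sigma^+=|1\rangle\langle0|$. Choose four linearly independent, positive definite qubit states $\omega_y$ with average $\omega$. Let $(z,y)\in\{1,\dots,4\}^2$ have probability $p(z,y)=5/32$ for $z=y$ and $1/32$ otherwise. There are complex functions $x(z)$ and $\theta(z,y)$ with
$$\mathbb E[(\sigma^++\theta)\omega_y\mid z]=x(z)\,\mathbb E[\omega_y\mid z],\qquad\mathbb E[\theta\mid y]=0.\tag{5}$$
Indeed, write $\sigma^+\omega_{y'}=\sum_yM_{yy'}\omega_y$ and set $\theta(z,y)=x(z)-\sum_{y'}M_{yy'}p(z,y')/p(z,y)$. This gives the first equation. The second is a linear system for $x$ with the invertible matrix $p$.

Put $c_\theta=\max|\theta|^2$. Choose an even $m\ge2$, and then an integer $L$, such that
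$$c_\theta(3/4)^{m/2}\le\delta/4,\qquad m/L\le\delta.\tag{6}$$
Let $N=L^m$, and let $\gamma_1,\dots,\gamma_L$ be independent anticommuting Hermitian Pauli operators. For $k\in\{1,\dots,L\}^m$, put $\mathsf c_k=\gamma_{k_1}\otimes\cdots\otimes\gamma_{k_m}$. Regard the full matrix algebra containing these operators as a Hilbert space $\mathcal M$, using the normalized trace.

Call $k,j$ *disjoint* if $k_i\ne j_i$ for all $i$. In that case $\mathsf c_k\mathsf c_j=\mathsf c_j\mathsf c_k$, because $m$ is even. Define
$$\mathcal K_0=\operatorname{span}\{\mathsf c_j\},\qquad\mathcal K_1=\operatorname{span}\{\mathsf c_k\mathsf c_j:k,j\text{ disjoint}\}.$$
Then $\dim\mathcal K_0=N$ and $\dim\mathcal K_1\le N^2/2^m$. Let $g_k:\mathcal K_0\to\mathcal K_1$ send $\mathsf c_j$ to $\mathsf c_k\mathsf c_j$ for disjoint $k,j$, and to zero otherwise. For $\alpha\in\mathbb C^N$, put $g(\alpha)=N^{-1/2}\sum_k\alpha_kg_k$.

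**Lemma 3.** For every $s$ and $\alpha\in(\mathbb C^N)^{\otimes s}$,
$$\|g^{\otimes s}(\alpha)\|^2\le\left(2^m(3/4)^{m/2}/N\right)^s\|\alpha\|^2.$$

This is a form of the bound of Christandl, Schuch, and Winter [19]. Appendix B includes a proof.

Bob's core system $\mathcal K_B$ consists of $N$ qubits indexed by $k$. Give each an independent pair $(z_k,y_k)$. From now on, $z,y,x,\theta$ denote the resulting vectors, and $\omega_y=\bigotimes_k\omega_{y_k}$. Put $\pi=I/N$ on $\mathcal K_0$ and $\nu=\delta I/\dim\mathcal K_1$ on $\mathcal K_1$. In blocks for $\mathcal K_0\oplus\mathcal K_1$, define
$$W=\frac1{\sqrt N}\sum_kg_k\otimes\sigma_k^+,\qquad\Sigma=\begin{pmatrix}I&0\\W&I\end{pmatrix},\qquad\xi_{zy}=\begin{pmatrix}\pi&\pi g(\theta)^\dagger\\g(\theta)\pi&\nu\end{pmatrix}.$$
Set $\mu'_{zy}=\Sigma(\xi_{zy}\otimes\omega_y)\Sigma^\dagger$. By (5), $\mathbb E[\xi_{zy}|y]=\bar\xi:=\pi\oplus\nu$, so
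$$\bar\mu':=\mathbb E\mu'_{zy}=\Sigma(\bar\xi\otimes\omega^{\otimes N})\Sigma^\dagger\ge0.$$
Obtain $\mu_{zy}$ from $\mu'_{zy}$ by replacing its lower right block by $cI\otimes\omega_y$. By (5),
$$\mathbb E[\mu_{zy}|z]=\begin{pmatrix}\pi&\pi g(x)^\dagger\\g(x)\pi&cI\end{pmatrix}\otimes\mathbb E[\omega_y|z].\tag{7}$$
Fix $c$ so large that all $\mu_{zy}\succeq0$ and all the matrices in (7) are positive. Then $\{\mu_{zy}\}$ refines an ensemble of product states. The rest of the construction removes the effect of the noise $c$ on the encoding.

### B. Separable background

Let $\mathcal Q$ be the space of complex symmetric $D\times D$ matrices, and let $B_0=\mathbb C^D$ have basis $|0\rangle,\dots,|D-1\rangle$. The full systems are
$$\mathcal H_A=\mathcal K_0\oplus(\mathcal Q\otimes\mathcal K_1),\qquad\mathcal H_B=B_0\otimes\mathcal K_B.$$
Alice's direct sum splits $\mathcal H_A\otimes\mathcal H_B$ as $\mathcal H_0\oplus\mathcal H_1$. Let $\iota:\mathcal K_0\oplus\mathcal K_1\to\mathcal H_A$ be the identity on $\mathcal K_0$ and attach $q_0=|0\rangle\langle0|\in\mathcal Q$ on $\mathcal K_1$. Define
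$$\kappa:\mathcal Q\otimes B_0\to\mathbb C^D,\qquad\kappa(q\otimes b)=qb.$$
Extend $\kappa$ to $\mathcal H_1$ by the identity on $\mathcal K_1\otimes\mathcal K_B$.

Let $U$ be a Haar random unitary with columns $u_1,\dots,u_D$. Put
$$\mathsf R=\operatorname{span}(u_1,\dots,u_d),\qquad\mathsf S=\operatorname{span}(\bar u_{d+1},\dots,\bar u_D).$$
With $P_{\mathsf V}$ the projection onto $\mathsf V$, define
$$\alpha_U=P_{\operatorname{Sym}^2\mathsf S}\otimes I_{\mathcal K_1},\qquad\sigma_U=\alpha_U\otimes P_{\mathsf R}\otimes I_{\mathcal K_B},\qquad\bar\sigma=\mathbb E\sigma_U.$$
Note that $\kappa\sigma_U=0$.

Given $U$, let $j=(\mathsf S',\mathsf R')$ consist of independent uniform 13-dimensional subspaces of $\mathsf S$ and $\mathsf R$. Let $\sigma'_j\propto P_{\operatorname{Sym}^2\mathsf S'}\otimes P_{\mathsf R'}\otimes I$, normalized so that $\mathbb E[\sigma'_j|U]=\sigma_U$. For a uniform unit vector $\phi\in B_0$, put $\beta_\phi=\frac12(\phi\phi^\dagger+I/D)$.

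Let $\zeta$ be any label independent of $(U,j)$. Call a real function $\vartheta(U,\zeta)$ *regular* if it is bounded, has mean zero, and is a polynomial in $U,\bar U$ of degree bounded uniformly in $\zeta$. Appendix C proves the following.

**Lemma 4.**

(i) The support of $\bar\sigma$ is $\ker\kappa\subset\mathcal H_1$, and $\bar\sigma^\Gamma$ is positive definite on $\mathcal H_1$.

(ii) For each regular $\vartheta$, there is $C_\vartheta$ such that all real $f(U,\zeta)\in L^2$ satisfy
$$(\mathbb Ef\vartheta)^2I_{\mathcal H_1}\preceq C_\vartheta\,\mathbb E\big[(f-\mathbb E[f|j])^2\sigma'_j\big].$$

(iii) For large $d$, there is a linear map $\ell_0$ from real functions of $U$ to real functions of $\phi$, depending only on $\mathbb EfP_{\mathsf R}$, such that $\ell_01=1$ and
$$\mathbb E(\ell_0f)^2\beta_\phi\le\mathbb Ef^2P_{\mathsf R}/d.$$

### C. Definition of the state

We define a source with labels $w=(U,\zeta)$ and operators
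$$\rho_w=\Delta_w+\Lambda\,\alpha_U\otimes c_w,\tag{8}$$
where $\Lambda$ will be large. The label $\zeta$ ranges over three branches, each of mass one.

**(a)** Here $\zeta=(z,y)$, $\Delta_w=\iota\mu_{zy}\iota^\dagger\otimes P_{\mathsf R}/d$, and $c_w=c'P_{\mathsf R}\otimes\omega_y$. The constant $c'$ ensures $c'\omega_y\ge I$ for all $y$.

**(b)** Here $\zeta$ takes finitely many values, $c_w=P_{\mathsf R}\otimes B_\zeta$, and $\Delta_w=A_\zeta\otimes c_w$. The operators satisfy $A_\zeta\ge0$ on $\mathcal Q\otimes\mathcal K_1$ and $B_\zeta\ge I$ on $\mathcal K_B$.

**(c)** Here $\zeta$ is the label of Lemma 1. For $1\le i\le d$, put $U_0|i\rangle=u_i$ and $E_U|i\rangle=\bar u_i\bar u_D^T+\bar u_D\bar u_i^T\in\mathcal Q$. With a constant $c''>0$, set
$$\Delta_w=c''(E_U\otimes U_0)s_\zeta(E_U\otimes U_0)^\dagger\otimes I,\qquad c_w=U_0(\operatorname{Tr}_As_\zeta)U_0^\dagger\otimes I.$$

In every branch, $c_w\ge P_{\mathsf R}\otimes I$ and $c_w$ is supported on $\mathsf R\otimes\mathcal K_B$.

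This source satisfies (H). Branch (c) comes from Lemma 1 by local CP maps controlled by $U$. Branch (b) consists of positive product operators, and branch (a) refines such operators by (7). Product operators also come from Lemma 1, by local replacement maps. Its label is then redundant and can be dropped.

The operator
$$\Xi=\int\Delta_w-\iota\bar\mu'\iota^\dagger\otimes I/D$$
is supported on $\mathcal H_1$. Given $\epsilon>0$, we can choose branches (b) and (c) so that
$$\kappa\Xi\kappa^\dagger=\epsilon I.\tag{9}$$
Indeed, $\kappa(E_U\otimes U_0)=\bar u_D\langle\Phi|$, so branch (c) contributes an arbitrary negative multiple of $I$. Taking Alice's vector in $\mathcal Q$ to be $vv^T$, branch (b) contributes any sum of terms $vv^\dagger\otimes A\otimes B$ with $A\ge0$ and $B>0$. These sums include $Y+tI$ for every Hermitian $Y$ and all large $t$. This proves (9).

**Proposition 1.** For every $\epsilon>0$ and all sufficiently large $\Lambda$, the mean $\rho$ of (8) is positive and PPT, and it has the guessing property. It has the form
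$$\rho=\iota\bar\mu'\iota^\dagger\otimes I/D+\Omega,\tag{10}$$
where $\Omega\ge0$ is supported on $\mathcal H_1$ and $\kappa\Omega\kappa^\dagger=\epsilon I$.

## VI. Absence of distillable key

We prove Proposition 1. By (9), Lemma 4(i), and the Schur complement criterion, we can fix $\Lambda_2$ such that $\Xi+\Lambda_2\bar\sigma$ and its partial transpose are positive definite on $\mathcal H_1$. Since
$$\Omega=\Xi+\Lambda\int\alpha_U\otimes c_w\ge\Xi+3\Lambda\bar\sigma,$$
the form (10) holds for large $\Lambda$. The mean of any source has positive partial transpose. It remains to prove the guessing property.

### A. Removal of the labels of the background

Let $\Lambda_1$ be a large constant, to be fixed in Section VI B independently of $\Lambda$. In this subsection, $\mathbb E$ includes the normalized integral over $w$. We define a second source and a map $\ell$, using four types of labels. The first three are as follows.

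| Type | Label | Operator | Value of $\ell f$ |
|---|---|---|---|
| 1 | $(z,y,\phi)$, mass 1 | $\iota\mu'_{zy}\iota^\dagger\otimes\beta_\phi+\Lambda_1\bar\sigma$ | $\ell_0[f(\cdot,z,y)](\phi)$ |
| 2 | $w$, mass 3 | $\Lambda(\alpha_U\otimes c_w-\sigma_U)$ | $f(w)$ |
| 3 | $j$, mass 1 | $(3\Lambda-\Lambda_1-\Lambda_2)\sigma'_j$ | $\mathbb E[f\mid j]$ |

For large $\Lambda_1$, the operators of type 1 are $\succeq0$. This is because their $\mathcal H_0$ blocks are uniformly positive definite products, and $\bar\sigma^\Gamma>0$ on $\mathcal H_1$. Types 2 and 3 are positive product operators.

To define type 4, introduce bilinear forms with values supported on $\mathcal H_1$:
$$\mathcal P(f,h)=\int_{\rm(b),(c)}fh\,\Delta_w+(\Lambda_1+\Lambda_2)\,\mathbb E fh\,\sigma_U,$$
$$\mathcal G(f,h)=\int_{\text{type 1}}\ell f\,\ell h\,\big[\iota(\mu'_{zy}-\mu_{zy})\iota^\dagger\otimes\beta_\phi+\Lambda_1\bar\sigma\big].$$
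Put $\Theta(f)=\mathcal P(f,1)-\mathcal G(f,1)$. Then $\Theta(1)=\Xi+\Lambda_2\bar\sigma$, and we can expand
$$\Theta(f)=(\mathbb Ef)\Theta(1)+\sum_{i=1}^s(\mathbb Ef\vartheta_i)X_i$$
with regular $\vartheta_i$ and Hermitian $X_i$. Scale the $X_i$ so that all $\Theta(1)\pm X_i$ are positive and PPT.

Type 4 has labels $(i,\pm)$, each of mass $1/(2s)$, with operators $\Theta(1)\pm X_i$ and $\ell f=\mathbb Ef\pm s\,\mathbb Ef\vartheta_i$. Let $\mathcal G'(f,h)$ be the integral of $\ell f\,\ell h$ against these operators. By construction, $\mathcal G'(f,1)=\Theta(f)$.

The right side of (4) minus its left side is now
$$\begin{aligned}&\sum_{z,y}p(z,y)\,\iota\mu_{zy}\iota^\dagger\otimes\big[\mathbb E_Uf^2P_{\mathsf R}/d-\mathbb E_\phi(\ell f)^2\beta_\phi\big]\\&\quad+(3\Lambda-\Lambda_1-\Lambda_2)\,\mathbb E\big[(f-\mathbb E[f|j])^2\sigma'_j\big]+(\mathcal P-\mathcal G-\mathcal G')(f,f).\end{aligned}\tag{11}$$
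All three terms vanish at $f=1$, so the two sources have the same mean. The first term is $\succeq0$ by Lemma 4(iii).

The last form vanishes when either argument is constant, so we may replace $f$ there by $f_0=f-\mathbb Ef$. We have $\mathcal P(f_0,f_0)\succeq0$. Both $\mathcal G(f_0,f_0)$ and $\mathcal G'(f_0,f_0)$ depend only on finitely many numbers $\mathbb Ef\vartheta$ with regular $\vartheta$. Hence the last term is
$$\succeq-C\sum_\vartheta(\mathbb Ef\vartheta)^2I_{\mathcal H_1},$$
where $C$ and the functions $\vartheta$ do not depend on $\Lambda$. By Lemma 4(ii), the middle term absorbs it for large $\Lambda$. Lemma 2 shows that the second source satisfies (K).

### B. Estimation by the actual eavesdropper

The operators of types 2, 3, and 4 are positive. An operator of type 1, averaged over $z$ given $y$, is the sum of two positive operators:
$$\iota\Sigma(\bar\xi\otimes\omega_y)\Sigma^\dagger\iota^\dagger\otimes\beta_\phi+\Lambda_1\bar\sigma.$$
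Since Eve holds a purification, she can prepare any extension of $\rho$. Let her learn every label except $z$. For type 1, let her also learn which summand occurred and hold a purification of $\bar\xi$ in the first summand.

Fix $(y,\phi)$, and let $\mathbb E$ now be the expectation over $z$ given $y$. For a complex function $f(z)$, put $\hat f=\mathbb Ef\xi_{zy}$. Define Eve's operator $\mathcal L(f)$ to be $(\bar\xi^{-1/2}\hat f\bar\xi^{-1/2})^T$ in the first summand and the scalar $\mathbb Ef$ in the second. It is Hermitian for real $f$, and $\mathcal L(1)=I$.

Write $\mathsf E(f,h)=\mathbb Ef\,\mathbb E\bar h$ and $\mathsf C(f,h)=\mathbb Ef\bar h-\mathsf E(f,h)$. Inserting $\mathcal L(h)^\dagger\mathcal L(f)$ and tracing out Eve gives
$$\mathcal S(f,h)=\iota\Sigma(\hat f\bar\xi^{-1}\hat h^\dagger\otimes\omega_y)\Sigma^\dagger\iota^\dagger\otimes\beta_\phi+\mathsf E(f,h)\Lambda_1\bar\sigma.$$
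The corresponding form of the second source is
$$\mathcal F(f,h)=\mathbb Ef\bar h\,(\iota\mu'_{zy}\iota^\dagger\otimes\beta_\phi+\Lambda_1\bar\sigma).$$
We claim that, for large $\Lambda_1$,
$$\Big(\bigotimes_i\mathcal S^{(i)}\Big)(f,f)\preceq\Big(\bigotimes_i\mathcal F^{(i)}\Big)(f,f)\tag{12}$$
for any number of copies, arbitrary labels $(y,\phi)$ at each copy, and every joint function $f$.

Put $\rho_0=\pi\otimes\beta_\phi\otimes\omega_y$. The $\mathcal H_0$ block of $\mathcal S$ is $\mathsf E\rho_0+\mathcal S_1$, where
$$\mathcal S_1(f,h)=\pi\,g(\mathbb E\bar f\theta)^\dagger\nu^{-1}g(\mathbb E\bar h\theta)\,\pi\otimes\beta_\phi\otimes\omega_y.$$
Let $\mathcal F_1=\frac14\mathsf C\rho_0$. Given $y$, the $\theta_k$ are independent and centered. Thus $f\mapsto\mathbb Ef\theta$ kills constants and has squared norm at most $c_\theta$. Applying its tensor powers and Lemma 3, we obtain
$$\Big(\bigotimes_i\mathcal S_1^{(i)}\Big)(f,f)\preceq\Big(\bigotimes_i\mathcal F_1^{(i)}\Big)(f,f).\tag{13}$$
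Indeed, by (6), the factor per copy is at most
$$\frac1N\cdot\frac{\dim\mathcal K_1}{\delta}\cdot\frac{2^m(3/4)^{m/2}}N\cdot c_\theta\le\frac14.$$

Now put $\mathcal F_2=\mathcal F-\mathcal F_1$. Identify each form $\mathcal S$ with the block matrix $[\mathcal S(1_z,1_{z'})^\Gamma]_{z,z'}$, where $1_z$ is an indicator function. Rescale $\mathcal H_1$ by $\Lambda_1^{-1/2}$, which is an operation on $A$ alone. As $\Lambda_1\to\infty$, uniformly in $(y,\phi)$,
$$\mathcal F_2\to(\mathsf E+\tfrac34\mathsf C)(\rho_0\oplus\bar\sigma)+\tfrac14\mathsf C\bar\sigma,\qquad\mathcal S-\mathcal S_1\to\mathsf E(\rho_0\oplus\bar\sigma).$$
For large $\Lambda_1$, this has two consequences.

First, the limit of $\mathcal F_2$ lies in the interior of the separable cone between the label space and $AB$. Hence
$$\mathcal F_2(f,h)=\sum_il_i(f)\overline{l_i(h)}\,Y_i\tag{14}$$
with linear functionals $l_i$ and operators $Y_i\succeq0$.

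Second, as block matrices,
$$\pm\mathcal S\le\mathcal F_2+\mathcal S_1.\tag{15}$$
The form $\mathcal F_2+\mathcal S_1+\mathcal S$ has a positive definite limit. The form $\mathcal F_2+\mathcal S_1-\mathcal S$ vanishes whenever either argument is constant, and on centered functions it has the positive definite limit $\mathsf C(\frac34\rho_0\oplus\bar\sigma)$. We now fix $\Lambda_1$.

Inequalities of the form (15) are stable under tensor products. To see this, write $\mathcal S$ as the difference, and its majorant as the sum, of two positive matrices, as in Ref. [15]. Next, expand $\bigotimes_i(\mathcal F_2^{(i)}+\mathcal S_1^{(i)})$. In each term, (14) contracts $f$ to scalar functions on the copies carrying $\mathcal S_1$. There (13) replaces $\mathcal S_1$ by $\mathcal F_1$. Summing the terms gives (12).

Finally, take $f$ from condition (K) for the second source. Given her labels, Eve forms the observable $O=(\bigotimes_i\mathcal L^{(i)})(f)$ on the copies of type 1. Apply (12) to $f$ and $1-f$, tensor with the operators of the other copies, and integrate. This gives
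$$\langle a_0\otimes b_0\otimes O^2\rangle+\langle a_1\otimes b_1\otimes(I-O)^2\rangle\le\tfrac12\sqrt{p_{01}p_{10}}.$$
She measures $O$ and guesses 1 when the result exceeds $1/2$. The corresponding projections satisfy $M_1\le4O^2$ and $M_0\le4(I-O)^2$. This proves (2) and Proposition 1. ∎

## VII. Detailed analysis for private dense coding

### A. Protocol construction

Put $t=1/(2\sqrt N)$ and $J=\operatorname{diag}(1,t/\lambda,\dots,t/\lambda)$. Apply $J$ to $B_0$, apply $q\mapsto J^{-1}qJ^{-1}$ to $\mathcal Q$, and multiply $\rho$ by $D$. These operations preserve PPT and the guessing property. They fix $q_0$, and composing them with $\kappa$ gives $J^{-1}\kappa$.

Let $\psi=\psi_0\oplus\psi_1$ purify the resulting unnormalized operator, and put $\varphi=\langle0|_{B_0}\psi_0$. By (10), $\varphi$ is a unit vector with marginal $\pi\otimes\omega^{\otimes N}$. For sufficiently small $\epsilon$,
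$$\kappa\psi_1=|0\rangle W\varphi+\sum_j|j\rangle e_j,\qquad\sum_j\|e_j\|^2\le2\delta,\qquad\sum_{j\ge1}\|e_j\|^2\le\delta/N.\tag{16}$$
Here $\nu$ contributes $\delta$ to $\|e_0\|^2$. The contribution of $\Omega$ is $D\epsilon\operatorname{Tr}(J^{-2}\otimes I)$, which we make at most $\delta/N$. With $\Pi=|0\rangle\langle0|_{B_0}$, we also have $\|(I-\Pi)\psi_0\|\le t\sqrt D/\lambda$.

Write $\mathcal M=\mathcal M'\otimes\mathcal M''$, where right multiplication acts on $\mathcal M'$ and left multiplication acts on $\mathcal M''$. Obtain $W'$ and $W''$ from $W$ by replacing $g_k$ with right and left multiplication by $\mathsf c_k$, respectively. The three actions agree on $\mathsf c_j$ for disjoint $k,j$, and the other pairs form a fraction at most $m/L\le\delta$. Since $\omega$ is diagonal, different $k$ contribute orthogonally. Therefore, for $W^\sharp=W',W''$,
$$\|(W^\sharp-W)\varphi\|^2\le\delta,\qquad\|W^\sharp\varphi\|^2=1-\delta,\qquad\|W^{\sharp\dagger}\varphi\|^2=\delta.\tag{17}$$
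Also $\|W^\sharp\|\le\sqrt N$.

Alice uses two registers,
$$A'=(\mathbb C^D\oplus\mathbb C|\bullet\rangle)\otimes\mathcal M',\qquad A''=(\mathbb C^D\oplus\mathbb C|\bullet\rangle)\otimes\mathcal M''.$$
For $v\in\mathcal K_0$ and $q\otimes v'\in\mathcal Q\otimes\mathcal K_1$, define maps into $A'A''$ by
$$V_0v=(|\bullet\bullet\rangle+\lambda|00\rangle)\otimes v,\qquad V_0(q\otimes v')=\lambda\sum_{i\ge0,\,j\ge1}q_{ij}|ij\rangle\otimes v',$$
$$V_1v=0,\qquad V_1(q\otimes v')=\sum_{i\ge0}q_{i0}|i\,\bullet\rangle\otimes v'.$$
Their ranges are orthogonal. Hence the vectors $\psi_\pm=(V_0\pm tV_1)\psi$ have the same squared norm, which we call $Z$. We compare their distinguishability on $A'E$ and on $A'B$.

### B. Performance of the encoding

*Eve.* On $A''B$, define
$$G=\lambda^{-1}|\bullet,0\rangle\Big(\langle0,0|\otimes W''-\sum_{j\ge1}\langle j,j|\Big),\qquad H=G-G^\dagger.$$
The displayed indices refer to the first factor of $A''$ and to $B_0$. By (16),
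$$GV_0\psi-\Pi V_1\psi=|\bullet,0\rangle\otimes\Big(|0\rangle(W''-W)\varphi-\sum_i|i\rangle e_i\Big).$$
Moreover, $\|G^\dagger V_0\psi\|^2=(\delta+D-1)/\lambda^2$. Thus
$$\|HV_0\psi-\Pi V_1\psi\|\le(3+\sqrt D)/\lambda\le2\sqrt D/\lambda.$$
The unitary $(I+tH)(I-tH)^{-1}$ maps $(I-tH)V_0\psi$ to $(I+tH)V_0\psi$. It is the identity on the span of the indices $|\bullet,j\rangle$ with $j\ge1$, which contains $(I-\Pi)V_1\psi$. Change it to minus the identity there, and call the result $\mathsf U$. Then
$$\|\mathsf U\psi_--\psi_+\|\le2t\|HV_0\psi-\Pi V_1\psi\|+2\|(I-\Pi)\psi_0\|\le\frac{t}{10\sqrt D}.$$
Since $\mathsf U$ acts on $A''B$, the root fidelity $F_E$ of the two normalized states on $A'E$ satisfies
$$1-F_E\le\frac{t^2}{200DZ}.\tag{18}$$

*Bob.* On $A'B$, define
$$Y_1=|\bullet,0\rangle\sum_{i\ge0}\langle i,i|\otimes W'^\dagger,\qquad Y=Y_1+Y_1^\dagger.$$
Because $q$ is symmetric, the contraction in $Y_1$ also produces the components of $\kappa\psi_1$. By (16) and (17),
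$$\|Y_1V_0\psi\|^2=\lambda^2\Big(\|W'^\dagger\varphi\|^2+\sum_{j\ge1}\|W'^\dagger e_j\|^2\Big)\le2,\qquad\|Y_1^\dagger V_0\psi\|^2\le D,$$
$$\|YV_1\psi\|=\|W'^\dagger(W\varphi+e_0)\|\le2\sqrt N.$$
Hence $\|Y\psi_\pm\|^2\le(3+\sqrt D)^2\le4D$. Furthermore,
$$\langle\psi_+|Y|\psi_+\rangle-\langle\psi_-|Y|\psi_-\rangle=4t\operatorname{Re}\langle W'\varphi,W\varphi+e_0\rangle\ge2t.$$
Let $Q_\pm$ be the spectral measures of $Y$ in $\psi_\pm$, and put $F_B=Z^{-1}\sum\sqrt{Q_+Q_-}$. The Cauchy–Schwarz inequality gives
$$4t^2\le\sum_s\big(\sqrt{Q_+(s)}-\sqrt{Q_-(s)}\big)^2\cdot2\sum_ss^2\big(Q_+(s)+Q_-(s)\big)\le32DZ(1-F_B).$$
Together with (18), this yields
$$F_B\le1-\frac{t^2}{8DZ}<F_E^2.\tag{19}$$

### C. Proof of Theorem 1

Complete a common small multiple of $V_0\pm tV_1$ to an instrument, and apply it to each of $r$ copies of the normalized state. Declare success if the outcomes are all $+$ or all $-$, and record this sign as a bit $X$. Success has probability $p_r>0$, and $X$ is then uniform. On failure, set $X=0$. Let $A_1$ hold the success flag and, on success, the registers $A'$.

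Given success, the inequality $h_2(p)\le2\sqrt{p(1-p)}$ implies $H(X|A_1B^r)\le F_B^r$. Uhlmann's theorem and data processing give
$$H(X|A_1E^r)\ge1-h_2\big((1-F_E^r)/2\big)\ge F_E^{2r}/(2\ln2).$$

Let $\tau$ be the pure state obtained by implementing this procedure as an isometry on Alice's side. She holds $X$, $A_1$, and a register $A_2$ containing everything else, including copies of $X$ and the flag. Pad these registers to qubits. The state $\tau_{AB}$ is PPT and has the guessing property, so $K(\tau)=0$.

For a uniform bit $T$, Alice applies $\mathbf X^T$ to $X$ and a uniform Pauli operator to $A_2$. By (1),
$$C(\tau)\ge H(X|A_1E^r)-H(X|A_1B^r)\ge p_r\Big(\frac{F_E^{2r}}{2\ln2}-F_B^r\Big).$$
By (19), this is positive for large $r$. A tensor power of $\tau$ retains both properties and has capacity at least $R$. ∎

## VIII. Conclusion and discussion

We have shown that distillable key is not necessary for QSDC, even when Eve holds the purification and key distillation may use unlimited two-way discussion. In particular, the factor of two found in Ref. [3] cannot be replaced by any dimension-independent bound on $C$ in terms of $K$. The comparison concerns the preshared state, or the channel that distributes it. The return quantum channel is used only in PDC, where Eve may intercept all of it.

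Theorem 1 gives exactly zero key, but its construction is far from practical. Theorem 2 gives a constant rate per qubit with Bell diagonal states, but only an exponentially small bound on the key. It remains open whether the exact separation occurs in small dimension or for a Bell diagonal state. It is also open which entangled states support PDC after two-way preprocessing.

## Appendix A: Proof of Lemma 1

Following the form of the maps in Ref. [15], let $\mathcal C=\mathcal C_A\otimes\mathcal C_B$, where
$$\mathcal C_A(X)=\operatorname{Tr}(X)I-X^T/10,\qquad\mathcal C_B(X)=\operatorname{Tr}(X)I+20X.$$
Both maps are CP. With $\chi=\Phi/\sqrt d$ and the swap $\mathbb F$, put
$$\tilde s=\mathcal C(\chi\chi^\dagger)=(1+19.9/d)I-(2/d)\mathbb F\ge I.$$
Then $\langle\Phi|\tilde s^\Gamma|\Phi\rangle=19.9-d<0$ for large $d$.

For $v=\sum v_{ij}|ij\rangle\perp\chi$, direct expansion gives
$$\mathcal C(v\chi^\dagger)=d^{-1/2}\sum_{a=1}^3c_a\sum_{i,j}v_{ij}\,I_a(|j\rangle)J_a(|i\rangle)^\dagger.$$
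Here $(c_1,c_2,c_3)=(-1/10,20,-2)$, and the maps from $\mathbb C^d$ to $\mathbb C^d\otimes\mathbb C^d$ are
$$I_1(\phi)=J_1(\phi)=J_3(\phi)=\phi\otimes I,\qquad I_2(\phi)=J_2(\phi)=I_3(\phi)=I\otimes\phi.$$

Let $\zeta=(a,\phi,\phi')$ have independent uniform entries, with $\phi,\phi'$ on the sphere of radius $\sqrt d$ in $\mathbb C^d$. Define
$$N_\zeta=I_a(\phi)+J_a(\phi'),\qquad\tilde s_\zeta=\tfrac14N_\zeta N_\zeta^\dagger+\tilde s-\tfrac12I,\qquad m_\zeta(v)=\frac{12c_a}{\sqrt d}\sum_{i,j}v_{ij}\bar\phi_j\phi'_i.$$
Then $\tilde s_\zeta\ge I/2$ and $\mathbb E\tilde s_\zeta=\tilde s$. Also $\mathbb E\,m_\zeta(v)\tilde s_\zeta=\mathcal C(v\chi^\dagger)$ for $v\perp\chi$.

Consider the map $\mathcal D(vv'^\dagger)=\mathbb E\,m_\zeta(v)\overline{m_\zeta(v')}\tilde s_\zeta$. The cross terms of $N_\zeta N_\zeta^\dagger$ average to zero, and
$$\mathbb E\,\bar\phi_j\phi_{j'}\phi\phi^\dagger=\tfrac d{d+1}(\delta_{jj'}I+|j\rangle\langle j'|).$$
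Thus $I_aI_a^\dagger$ contributes an identity map from Bob's input, with coefficient $12c_a^2/(d+1)$. It leads to Alice's output for $a=1$, and to Bob's output for $a=2,3$. Every other term is a trace or a transposition term, with Choi norm $O(1/d)$.

An identity map has Choi norm $d$. Let $P$ be the Choi matrix of the identity from Bob's input to his output. The Choi matrices of $\mathcal D$ and $\mathcal C$ then satisfy
$$J_{\mathcal D}\le0.12\,I+O(1/d)(I+P),\qquad J_{\mathcal C}\ge0.9\,(I+20P).$$
Hence $\mathcal C-\mathcal D$ is CP for large $d$.

Define $l_\zeta$ by $\langle l_\zeta|v\rangle=\langle\chi|v\rangle+m_\zeta(v^\perp)$, where $v^\perp$ is the component orthogonal to $\chi$. Let $\mathcal C'(X)=\mathbb E\langle l_\zeta|X|l_\zeta\rangle\tilde s_\zeta$. Then
$$(\mathcal C-\mathcal C')(vv'^\dagger)=(\mathcal C-\mathcal D)(v^\perp v'^{\perp\dagger}).$$
So $\mathcal C-\mathcal C'$ is CP, and therefore so is $\mathcal C^{\otimes n}-\mathcal C'^{\otimes n}$.

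Put $A_u=\mathcal C_A^{\dagger\otimes n}(a_u)$ and $B_v=\mathcal C_B^{\dagger\otimes n}(b_v)$. These are positive definite unless an effect is zero, in which case (H) is trivial. With $l=\bigotimes_il_{\zeta_i}$ and $P_u$ computed from $\tilde s_\zeta$, we have $A_u\otimes B_u\ge\mathbb EP_u\,ll^\dagger$.

The geometric mean $X\#Y$ is the largest Hermitian $Z$ with $\begin{pmatrix}X&Z\\Z&Y\end{pmatrix}\ge0$. It is symmetric and multiplicative under tensor products [25]. Consequently,
$$\mathbb E\sqrt{P_0P_1}\,ll^\dagger\le(A_0\otimes B_0)\#(A_1\otimes B_1)=(A_0\otimes B_1)\#(A_1\otimes B_0).$$
Take the expectation in $\chi^{\otimes n}$. Since $\langle l|\chi^{\otimes n}\rangle=1$, the left side gives $\mathbb E\sqrt{P_0P_1}$. The right side gives at most $\sqrt{p_{01}p_{10}}$, by the same block inequality. This is (H), and $s_\zeta=\tilde s_\zeta^\Gamma$ has the required properties. ∎

## Appendix B: Proof of Lemma 3

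For $a\neq b$, identify $\gamma_a\gamma_b$ with $(|ab\rangle-|ba\rangle)/\sqrt2$. Then $g(\alpha)v=(2^m/N)^{1/2}P_-^{\otimes m}(\alpha\otimes v)$, where $P_-$ projects onto $\wedge^2\mathbb C^L$. It suffices to show that a unit vector $\phi\in(\wedge^2\mathbb C^L)^{\otimes n}$ has squared overlap at most $(3/4)^{n/2}$ with every unit product vector.

On $\wedge^2\otimes\wedge^2$, the compression of the swap $\mathbb F_{13}$ equals $\frac14(2+\sum_{i<j}\mathbb F_{ij})$. Its eigenvalues on the Young diagrams $(1^4)$, $(2,1,1)$, and $(2,2)$ are $-1$, $0$, and $1/2$. Hence the compression of $\mathbb F_{13}+\frac14$ has norm at most $3/4$.

Let $\phi_S$ be the marginal on the first members of the pairs in $S\subseteq[n]$. Then
$$\operatorname{Tr}\phi_{[n]}^2\le\sum_S4^{|S|-n}\operatorname{Tr}\phi_S^2=\langle\phi\otimes\phi|(\mathbb F_{13}+\tfrac14)^{\otimes n}|\phi\otimes\phi\rangle\le(3/4)^n.$$
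The squared overlap is at most $\|\phi_{[n]}\|\le(\operatorname{Tr}\phi_{[n]}^2)^{1/2}$. ∎

## Appendix C: Proof of Lemma 4

**(i)** We may omit the factor $\mathcal K_1\otimes\mathcal K_B$. Under $\bar U\otimes\bar U\otimes U$, Pieri's rule splits $\mathcal Q\otimes B_0$ into two inequivalent irreducible spaces, $\ker\kappa$ and its complement. The operator $\bar\sigma$ is invariant, nonzero, and annihilated by $\kappa$. Its support is therefore $\ker\kappa$.

The operator $\bar\sigma^\Gamma$ is proportional to the average of the projections onto $s\otimes s\otimes t$ over orthonormal pairs $s,t$. Such a vector has nonzero components in both irreducible summands of $\operatorname{Sym}^2\mathbb C^D\otimes\mathbb C^D$. By Schur's lemma, $\bar\sigma^\Gamma>0$.

**(ii)** For a unit vector $v\in\mathcal H_1$, put $h_v(j)=\langle v|\sigma_j'^\Gamma|v\rangle$. We first show that
$$\sup_v\mathbb E[1/h_v]<\infty.\tag{20}$$
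By convexity, we may again omit $\mathcal K_1\otimes\mathcal K_B$. Constants here may depend on $D$, but not on $v$.

A nonzero, nonnegative homogeneous polynomial $Q$ of degree $k$ on a real sphere satisfies $\Pr[Q\le x\,\mathbb EQ]\le Cx^{1/k}$, with $C$ independent of $Q$. This follows from the Carbery–Wright inequality [26] on the unit ball.

Generate $\overline{\mathsf R'}$ as the span of independent uniform unit vectors $t_1,\dots,t_{13}$. Then $\mathsf S'$ is uniform in its orthogonal complement. On the sphere,
$$Q(t)=\mathbb E_{s\perp t}|\langle v|s\otimes s\otimes t\rangle|^2$$
is a homogeneous polynomial of degree 6. Its mean is bounded below by (i). Hence $\Pr[\max_iQ(t_i)\le x]\le Cx^{13/6}$.

Given $t_i$ alone, $\mathsf S'$ is distributed as the span of 13 independent uniform unit vectors $s$ in $t_i^\perp$. For each of them, $h_v$ dominates a fixed multiple of $|\langle v|s\otimes s\otimes t_i\rangle|^2$. Therefore $\Pr[h_v<xQ(t_i)]\le Cx^{13/4}$. A union bound gives $\Pr[h_v\le x^2]\le Cx^{13/6}$ for $x\le1$. Since $13/12>1$, this proves (20).

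Next, consider $\mathcal Tu=\mathbb E[\mathbb E[u|j]\,|\,U]$ on functions of $U$. It commutes with left translations, so it preserves the isotypic components of $L^2(U(D))$. These are finite-dimensional spaces of polynomials.

If a polynomial $u$ is fixed by $\mathcal T$, then $\operatorname{Var}(u|j)=0$. Thus $u$ takes equal values on any two unitaries compatible with a common $j$. This applies to $U$ and $VU$ whenever $V$ is unitary and $V-I$ has rank one, because $d-1\ge13$. Such $V$ generate $U(D)$, so $u$ is constant.

It follows that the centered polynomial $\bar\vartheta=\mathbb E[\vartheta|U]$ equals $u-\mathcal Tu$ for a real polynomial $u$. The bounded function $\Psi=\vartheta-\bar\vartheta+u-\mathbb E[u|j]$ satisfies $\mathbb E[\Psi|U,\zeta]=\vartheta$ and $\mathbb E[\Psi|j]=0$. Therefore
$$(\mathbb Ef\vartheta)^2=\big(\mathbb E(f-\mathbb E[f|j])\Psi\big)^2\le\|\Psi\|_\infty^2\,\mathbb E[1/h_v]\;\mathbb E\big[(f-\mathbb E[f|j])^2h_v\big].$$
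Together with (20), this proves (ii).

**(iii)** Put $X=\mathbb E(f-\mathbb Ef)P_{\mathsf R}/d$, which is traceless, and define
$$\ell_0f=\mathbb Ef+2D(D+1)\langle\phi|X|\phi\rangle.$$
The second Haar moment gives $\mathbb E(\ell_0f)\beta_\phi=\mathbb EfP_{\mathsf R}/d$. Hence it suffices to treat $\mathbb Ef=0$ and $X\neq0$. The third Haar moment then gives
$$\mathbb E(\ell_0f)^2\beta_\phi\le10D\|X\|_2^2I.$$

For a unit vector $v$, let $h=\langle v|P_{\mathsf R}|v\rangle/d$, and put $\varrho=\operatorname{Tr}(XP_{\mathsf R})/(d\|X\|_2)$. The variable $dh$ has the $\operatorname{Beta}(d,d)$ law, so $\mathbb Eh^{-2}=O(D^2)$. The function $d\varrho$ is centered and 2-Lipschitz in $U$. Concentration on the unitary group [27] gives $\Pr[|d\varrho|>x]\le2e^{-cDx^2}$ with an absolute $c>0$. Thus $\mathbb E\varrho^4=O(D^{-6})$, and
$$\|X\|_2^2=(\mathbb Ef\varrho)^2\le\mathbb E[f^2h]\,(\mathbb E\varrho^4\,\mathbb Eh^{-2})^{1/2}=O(D^{-2})\,\mathbb E[f^2h].$$
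The implied constant is absolute, so (iii) holds for large $d$. ∎
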